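# How Log-Barrier Makes Gradient Bandits Nearly Minimax Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesani, Papini and Restelli proved that Log-Barrier Stochastic Gradient Bandit (LB-SGB) reaches average sub-optimality $\epsilon$ after $O(K^{11/2}\Delta^{-2}\epsilon^{-5})$ samples, where $K$ is the number of arms and $\Delta$ is the smallest difference between two means. We show that the last iterate of the same algorithm needs only $\widetilde O(K\epsilon^{-2})$ samples, with no assumption on gaps, ties or the learning trajectory. This is minimax optimal up to logarithmic factors. If the best arm leads by a known margin $\Delta^*$, then $\widetilde O(K/(\Delta^*\epsilon))$ samples suffice. Time-varying hyperparameters give regret $\widetilde O(\sqrt{KT})$, or $\widetilde O(K/\Delta^*)$ when the margin is known. We also prove that, without the barrier, every constant learning rate needs $\Omega(K\epsilon^{-3})$ samples in the worst case once $K\gtrsim\log(1/\epsilon)$.

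## 1 Introduction

Stochastic Gradient Bandit (SGB) is REINFORCE with a softmax policy on a multi-armed bandit. It is the simplest model in which to ask whether a policy gradient method explores enough. Mei et al. [1] gave an $O(\epsilon^{-1})$ sample complexity for it. Baudry et al. [2] observed that the constant depends on $c^*=\sup_t\mathbb E[\pi_t(a^*)^{-2}]$, an uncontrolled moment of the probability of the optimal arm.

Two approaches avoid this quantity. Cesani et al. [3] add a log-barrier to the objective and obtain sample complexity $O(K^{11/2}\Delta^{-2}\epsilon^{-5})$ and regret of order $T^{4/5}$. Their faster $\widetilde O(\epsilon^{-1})$ bound still involves $c^*$. Lattimore [4, 5] and Jia and Ouyang [6] keep SGB and use a small learning rate. Their regret bounds are polylogarithmic in $T$, but either quadratic in the inverse gap or exponential in $K$. None of these results reaches the statistical limits of the problem.

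**Contributions.**

- We prove that LB-SGB with constant hyperparameters has last-iterate sample complexity $\widetilde O\big(K/(\epsilon\max\{\epsilon,\Delta^*\})\big)$, with no dependence on $c^*$ (Corollary 5.2).
- We give a schedule, independent of the gaps and the horizon, under which every iterate is $\widetilde O(\sqrt{K/t})$-optimal (Corollary 5.3).
- We show that using the barrier only during a warm-up gives regret linear in both $K$ and the inverse gap (Corollary 5.4).
- We prove an $\Omega(K\epsilon^{-3})$ lower bound for SGB, which separates the two algorithms (Theorem 3.1).

Appendix A discusses earlier work, and Appendix B contains all proofs.

## 2 Preliminaries

**$K$-armed Bandit.** There are $K\ge2$ arms. In round $t=0,1,\dots$ the learner draws $a_t\sim\pi_t$ and receives a reward $R_t\in[-1,1]$ with conditional mean $r(a_t)$. Other bounded ranges follow by rescaling. Fix an optimal arm $a^*$ and set
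$$\Delta_a=r(a^*)-r(a),\qquad \delta_t=\sum_a\pi_t(a)\Delta_a,\qquad \mathcal R(T)=\sum_{t<T}\delta_t .$$
Let $\Delta^*=\min_{a\ne a^*}\Delta_a$, which is zero if several arms are optimal. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps. The gap used in [3] is $\Delta=\min_{a\neq b}|r(a)-r(b)|$, so $\Delta\le\Delta^*\le\Delta_{\min}$.

**The LB-SGB Algorithm.** The policy is $\pi_t(a)=e^{\theta_t(a)}/Z_t$, where $Z_t=\sum_be^{\theta_t(b)}$ and $\theta_0=0$. LB-SGB [3] runs stochastic gradient ascent on $\pi^\top r+\eta^{-1}\sum_a\log\pi(a)$:
$$\theta_{t+1}(a)=\theta_t(a)+\alpha_tR_t\big(\mathbb 1\{a_t=a\}-\pi_t(a)\big)+\frac{\alpha_t}{\eta_t}\big(1-K\pi_t(a)\big).\tag{1}$$
SGB is the case $\eta_t=\infty$. The update preserves $\sum_a\theta_t(a)=0$, so $Z_t\ge K$ by the AM–GM inequality.

**Schedules.** Fix a failure probability $p\in(0,1)$ and define
$$L_t=2\log\frac{2K(t+2)}p,\qquad \kappa_t=\frac K{\eta_t},\qquad \rho_t=4\alpha_tL_t,\qquad \gamma_t=\frac{\alpha_t}{\eta_t},\qquad \Gamma_t=\sum_{u<t}\gamma_u .$$
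Here $\kappa_t$ measures the bias of the barrier and $\rho_t$ measures the noise. A deterministic schedule with $\alpha_t>0$ is *admissible up to* $T\le\infty$ if, for $t\le T$, $\kappa_t$ is non-increasing and $\kappa_t,\rho_t\le1/2$. Since $L_t>4$, this implies $\alpha_t\le1/32$ and $\gamma_t\le1/128$.

## 3 Limitations of SGB

No constant learning rate makes SGB minimax optimal, even when rewards are deterministic.

**Theorem 3.1 (Lower Bound for SGB).** *There is a universal constant $c_0>0$ with the following property. Let $K\ge30$, $g\in(0,1/2]$ and $1\le T\le\min\{K/(8g^3),e^{K/2}\}$. For every constant learning rate $\alpha>0$, on one of the deterministic instances*
$$r=(g,0,\dots,0),\qquad r=(1,1-g,0,\dots,0),$$
*SGB satisfies $\mathbb P(\delta_t\ge g/2\text{ for all }t\le T)\ge c_0$.*

A rate below $g^2$ is too slow on the first instance. A larger rate lets sampling noise select the wrong arm on the second.

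Taking $g=4\epsilon$ shows that SGB needs $\Omega(K\epsilon^{-3})$ samples to fail with probability less than $c_0$, provided $K$ exceeds a constant multiple of $\log(1/\epsilon)$. Taking $g=\frac12(K/T)^{1/3}$ gives worst-case expected regret $\Omega(K^{1/3}T^{2/3})$ for $K\le T\le e^{K/2}$.

## 4 How Log-Barrier Erases Early Mistakes

Analyses based on a Łojasiewicz inequality need a lower bound on $\pi_t(a^*)$. We avoid this by changing both the coordinates and the time scale. Define
$$v_t(a)=e^{\Gamma_t-\theta_t(a)},\qquad w_t=\frac{\alpha_te^{\Gamma_t}}{Z_t},\qquad \tau_t=1+\sum_{u<t}w_u,\qquad q_t=\frac{e^{\Gamma_t}}{Z_t\tau_t}.$$
We call $\tau_t$ the *clock*. The definitions give, for every arm,
$$\alpha_t\pi_t(a)v_t(a)=w_t,\qquad \pi_t(a)=\frac{q_t\tau_t}{v_t(a)},\qquad \frac1{q_t}=\sum_b\frac{\tau_t}{v_t(b)},\qquad \tau_{t+1}=\tau_t(1+\alpha_tq_t).\tag{2}$$

**Linear Dynamics.** The drift of $\theta_t(a)-\Gamma_t$ carries a factor $\pi_t(a)$, which is why gradients vanish. The first identity in (2) cancels this factor.

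**Lemma 4.1 (Pathwise Linearization).** *Let the schedule be admissible up to $T$. On an event $\mathcal E$ of probability at least $1-p$, there are positive numbers $y_t(a)$, $t\le T$, with*
$$y_0(a)=1,\qquad e^{-1/4}\le y_t(a)/v_t(a)\le e^{1/4}.$$
*For $t<T$ they satisfy $y_{t+1}(a)\le e^{1/4}y_t(a)$ and*
$$y_{t+1}(a)-y_t(a)=c_t(a)\,w_t\big(\Delta_a-\delta_t+\kappa_t+\xi_t(a)\big),\tag{3}$$
*where $c_t(a)\in[1/2,2]$ and $|\xi_t(a)|\le\rho_t(1-\pi_t(a))$.*

**Inverse-Gap Structure.** We collect the effects of initialization, bias and noise in
$$E_t=1+\sum_{u<t}(\kappa_u+\rho_u)w_u\le\tau_t .$$

**Lemma 4.2 (Clock Growth and Inverse Gaps).** *On $\mathcal E$, for all $t\le T$:*

*(a) $e^{\Gamma_t}/8\le\tau_t\le e^{\Gamma_t}/\kappa_t$ and $q_t\le3$.*

*(b) Every arm with $\Delta_a\ge40E_t/\tau_t$ satisfies*
$$\Delta_a/6\le v_t(a)/\tau_t\le3\Delta_a,\qquad q_t/3\le\pi_t(a)\Delta_a\le6q_t .$$

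Part (b) says that every clearly suboptimal arm is played with probability inversely proportional to its gap. Part (a) explains the role of the barrier. It forces the clock to grow like $e^{\Gamma_t}$, so early errors become a negligible fraction of $\tau_t$. Without the barrier, the analogous clock can stay bounded for $e^{K/2}$ rounds, as the proof of Theorem 3.1 shows.

## 5 Convergence of LB-SGB

All our upper bounds rest on the following result. Throughout, $C_0=6\cdot10^4$; we have not optimized constants.

**Theorem 5.1 (Last-Iterate Convergence).** *Let the schedule be admissible up to $T$. On $\mathcal E$, and hence with probability at least $1-p$,*
$$\delta_t\le C_0\,\kappa_s$$
*simultaneously for all $s<t\le T$ such that $\kappa_t>0$ and*

*(i) $\Gamma_t-\Gamma_s\ge3\log(8/\kappa_t)$;*

*(ii) $\rho_u\le\max\{\kappa_s,\Delta^*/160\}$ for $s\le u<t$.*

Condition (i) gives the barrier time to erase the past. Condition (ii) asks that the noise be below either the bias or the gap. The error is then of the order of the bias.

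### 5.1 Sample Complexity

**Corollary 5.2 (Constant Hyperparameters).** *Let $\epsilon\in(0,1)$, $\Delta_0\in[0,\Delta^*]$ and $d=\max\{\epsilon,\Delta_0\}$. Given $T<\infty$, run LB-SGB with $\eta=C_0K/\epsilon$ and $\alpha=d/(4C_0L_T)$. With probability at least $1-p$, we have $\delta_t\le\epsilon$ for all $t\in[T_0,T]$, where*
$$T_0=\frac{12C_0^2KL_T}{\epsilon d}\log\frac{8C_0}\epsilon .$$
*In particular, $\mathbb P(\delta_T\le\epsilon)\ge1-p$ for some*
$$T=O\!\left(\frac K{\epsilon\max\{\epsilon,\Delta_0\}}\,\log\frac K{\epsilon p}\,\log\frac2\epsilon\right).$$

The choice $\Delta_0=0$ requires no knowledge of the instance and gives $\widetilde O(K\epsilon^{-2})$. Taking $p=\epsilon$ gives $\mathbb E[\delta_T]\le3\epsilon$. For $T\ge K$, every algorithm has worst-case $\mathbb E[\delta_T]=\Omega(\sqrt{K/T})$ [7], so only logarithmic factors can be improved.

The worst-case theorem of [3] concerns the average iterate. With $p=\epsilon$, Corollary 5.2 gives $\mathbb E[\mathcal R(T)]/T\le3\epsilon+2\lceil T_0\rceil/T$. Hence $\widetilde O(K\epsilon^{-3})$ samples suffice for that criterion with constant hyperparameters. The next result lowers this to $\widetilde O(K\epsilon^{-2})$ by annealing.

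### 5.2 Regret

**Corollary 5.3 (Anytime Guarantee).** *Set*
$$\kappa_t=\min\Big\{\tfrac12,\;5L_t\sqrt{K/(t+2)}\Big\},\qquad \eta_t=K/\kappa_t,\qquad\alpha_t=\kappa_t/(4L_t).$$
*With probability at least $1-p$, for all $t\ge0$ and $T\ge1$,*
$$\delta_t\le10C_0L_t\sqrt{K/(t+2)},\qquad \mathcal R(T)\le20C_0L_T\sqrt{KT}.$$

This matches the $\Omega(\sqrt{KT})$ lower bound [8] up to one logarithm. When a lower bound on the gaps is known, the barrier can eventually be switched off.

**Corollary 5.4 (Barrier as a Warm-up).** *Let $0<\Delta_0\le\Delta_{\min}$ and $d=\Delta_0/320$. Follow the schedule of Corollary 5.3 through the first round $t_1$ with $\kappa_{t_1}\le d$. For $t>t_1$, use $\eta_t=\infty$ and $\alpha_t=d/(4L_t)$. With probability at least $1-p$, for all $T\ge1$,*
$$\mathcal R(T)=O\big(KL_T^2/\Delta_0\big).$$

Several optimal arms are allowed here. For a given horizon $T\ge2$, taking $p=1/T$ turns both corollaries into bounds on expected regret.

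### 5.3 Discussion

The table compares the guarantees. Gap-dependent entries assume tuning with the relevant gap.

| Reference | Method | Guarantee | Requires |
|---|---|---|---|
| *Sample complexity* | | | |
| [3] | LB-SGB | $O(K^{11/2}\Delta^{-2}\epsilon^{-5})$ | no ties |
| **Corollaries 5.2, 5.3** | LB-SGB | $\widetilde O(K\epsilon^{-2})$ | nothing |
| [3] | LB-SGB | $\widetilde O(c^*K^{3/2}\Delta^{-2}\epsilon^{-1})$ | no ties, $c^*<\infty$ |
| **Corollary 5.2** | LB-SGB | $\widetilde O(K/(\Delta^*\epsilon))$ | unique best arm |
| **Theorem 3.1** | SGB | $\Omega(K\epsilon^{-3})$ | $K\gtrsim\log(1/\epsilon)$ |
| *Regret, $T\ge K$* | | | |
| [3] | LB-SGB | $O(K^{11/10}\Delta^{-2/5}T^{4/5})$ | no ties |
| **Corollary 5.3** | annealed LB-SGB | $O(\sqrt{KT}\log T)$ | nothing |
| [5] | SGB | $O(K\Delta_{\max}\Delta_{\min}^{-2}\log K\log^2T)$ | nothing |
| **Corollary 5.4** | barrier warm-up | $O(K\Delta_{\min}^{-1}\log^2T)$ | nothing |

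Corollary 5.2 and Theorem 3.1 both use constant hyperparameters. The factor $1/\epsilon$ between them is therefore due to the barrier alone.

## 6 Conclusion

The log-barrier makes the softmax gradient bandit minimax optimal up to logarithms, which no constant learning rate achieves for SGB. Our constants are too large to guide practical tuning, and the gap-dependent results need a lower bound on the gap. Theorem 3.1 does not cover time-varying learning rates. Extending the analysis to Markov decision processes remains open, since each state would have its own clock.

## References

[1] J. Mei, Z. Zhong, B. Dai, A. Agarwal, C. Szepesvári, D. Schuurmans. Stochastic gradient succeeds for bandits. ICML, 2023.

[2] D. Baudry, E. Johnson, S. Vary, C. Pike-Burke, P. Rebeschini. Does stochastic gradient really succeed for bandits? NeurIPS, 2025.

[3] L. Cesani, M. Papini, M. Restelli. How log-barrier helps exploration in policy optimization. arXiv:2603.15001, 2026.

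[4] T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.

[5] T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.

[6] Y. Jia, D. Ouyang. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. arXiv:2607.29593, 2026.

[7] S. Bubeck, R. Munos, G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. Theoretical Computer Science, 2011.

[8] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

[9] J. Zhang, J. Kim, B. O'Donoghue, S. Boyd. Sample efficient reinforcement learning with REINFORCE. AAAI, 2021.

[10] R. Yuan, R. Gower, A. Lazaric. A general sample complexity analysis of vanilla policy gradient. AISTATS, 2022.

[11] Y. Ding, J. Zhang, J. Lavaei. On the global optimum convergence of momentum-based policy gradient. AISTATS, 2022.

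[12] N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

[13] C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.

[14] B. Halder, I. Sengupta, K. Chowdhury, S. Praharaj, K. Khamaru. Stabilizing bandits using regularization: precise regret and a quantitative central limit theorem. arXiv:2603.10184, 2026.

[15] J. Liu, Y. Li, R. Wang, L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. arXiv:2402.12711, 2024.

## Appendix A Detailed Related Works

**Log-Barrier Policy Gradient.** The algorithm studied here is that of [3]. Earlier sample complexities for Markov decision processes are $\widetilde O(\epsilon^{-6})$ [9, 10] and, with momentum, $\widetilde O(\epsilon^{-4.5})$ [11]. Those proofs pass through approximate stationarity of the regularized objective, which ours does not use.

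**Regret of SGB.** Lattimore [5] proves regret $O(K\log K\log T/\alpha)$ for $\alpha\lesssim\Delta_{\min}^2/(\Delta_{\max}\log T)$. Jia and Ouyang [6] obtain $O(\log T)$ regret with a horizon-free rate, in continuous and discrete time. Their diffusion bound needs $\alpha\lesssim\Delta^*/K$ and has an additive term exponential in $K$. On a fixed instance, its dependence on $T$ is one logarithm better than that of Corollary 5.4.

The papers [4, 5, 6] use the conservation of $\sum_a\theta_t(a)$, and use the potential $e^{-\theta_t(a)}$ to bound logits from below. We borrow both devices. What we add is the common clock, the two-sided estimates against it, and the last-iterate argument.

**Lower Bounds.** The second instance in Theorem 3.1, and the idea that noise picks a winner between its top two arms, are due to Lattimore [4]. His result concerns a diffusion approximation with $g^2\lesssim\alpha\lesssim1/K$. Ours treats the discrete algorithm and every $\alpha$. Asymptotic lower bounds for large learning rates appear in [2].

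**Other Bandit Algorithms.** Near-minimax rates are classical for other algorithms [8]. Inverse-gap weighting goes back to [12], and log-barriers are used with mirror descent in [13, 14]. The uniform last-iterate criterion met in Corollary 5.3 was introduced in [15].

## Appendix B Proofs

### B.1 Proofs for Section 3

**Proof of Theorem 3.1.** Auxiliary notation in this proof is local. In both instances $\pi_t(1)\le1/2$ implies $\delta_t\ge g/2$. All arms with zero reward share the same parameter, and a round with zero reward changes nothing. Let $\alpha_0\le130^{-2}$ be a universal constant, fixed in Case 3.

**Case 1: $\alpha\le g^2$.** Use the first instance. Each pull of arm 1 raises $\theta(1)-\theta(2)$ by $\alpha g(1-\pi(1)+\pi(2))\le g^3$. So $\pi(1)\le e/K$ as long as arm 1 has been pulled at most $g^{-3}$ times.

Stop at round $T$, or earlier if this count exceeds $g^{-3}$. The stopped count has mean at most $eT/K\le e/(8g^3)$. By Markov's inequality, with probability at least $1-e/8$ we have $\pi_t(1)\le e/K$ for all $t\le T$.

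In the remaining cases we use the second instance. We index the state by the number $k$ of rounds with nonzero reward. In this embedded chain, arm $i\in\{1,2\}$ is pulled with probability $\pi(i)/(\pi(1)+\pi(2))$. It suffices to show that, with constant probability, $\pi_k(1)\le1/2$ for all $k\le T$. Write $z_k=\theta_k(2)-\theta_k(1)$.

**Case 2: $\alpha>\max\{g^2,\alpha_0\}$.** Consider the path on which the first $T$ steps all pull arm 2. Along it, arm 1 has the same parameter as the zero-reward arms, so $\pi_k(1)\le1/K$. With $x_k=e^{z_k}$,
$$x_{k+1}=x_k\exp\Big(\frac{\alpha(1-g)K}{x_k+K-1}\Big)\ge x_k+\frac\alpha4\min\{x_k,K\}.$$
Splitting according to whether $x_k<K$ gives
$$\sum_{k<T}\frac1{x_k}\le\sum_{j\ge0}\Big(1+\frac\alpha4\Big)^{-j}+\frac1K\sum_{j<T}\frac1{1+j\alpha/4}\le2+\frac8\alpha,$$
because $1+\log T\le K$. The path therefore has probability $\prod_{k<T}(1+1/x_k)^{-1}\ge e^{-2-8/\alpha_0}$.

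**Case 3: $g^2<\alpha\le\alpha_0$.**

*Step 1: the clock is bounded.* Put
$$s_k=\tfrac12(\theta_k(1)+\theta_k(2)),\qquad W_k=e^{\theta_k(1)}+e^{\theta_k(2)},\qquad W'_k=(K-2)e^{-2s_k/(K-2)}.$$
Since the parameters sum to zero, the zero-reward arms have total probability $P_k=W'_k/(W_k+W_k')$. By (1),
$$\alpha P_k/4\le s_{k+1}-s_k\le\alpha P_k/2.$$
Now $W_k\ge2e^{s_k}$ and $W_k'\le K$, so $e^{s_{k+1}}\le e^{s_k}(1+\alpha P_k)\le e^{s_k}+K$. For $k\le T$ this gives $0\le s_k\le\log(1+KT)\le K-2$, and hence $W'_k\ge(K-2)e^{-2}$.

Let $w_k=\alpha/W_k=\alpha P_k(1/W_k+1/W'_k)$. On every path,
$$\sum_{k<T}w_k\le\sum_{k<T}4(s_{k+1}-s_k)\Big(\frac{e^{-s_k}}2+\frac{e^2}{K-2}\Big)\le2\sqrt e+4e^2<34.\tag{4}$$
For the first term we compared with $\int_0^\infty e^{-x}dx$, using $s_{k+1}-s_k\le1/2$.

*Step 2: arm 2 takes the lead.* Let $n=\lfloor1/\alpha\rfloor$. For $k\le n$ all parameters lie in $[-1,1]$, so all probabilities are at most $e^2/K\le1/4$. We may therefore assume $n<T$.

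Let $\sigma_k=1$ if step $k$ pulls arm 2, and $\sigma_k=-1$ otherwise. Put $S_k=\sum_{j<k}\sigma_j$, $S^*=\max_{k\le n}|S_k|$ and $z^*=\max_{k\le n}|z_k|$. For $k<n$,
$$|z_{k+1}-z_k-\alpha\sigma_k|\le\alpha\big(g+|\pi_k(1)-\pi_k(2)|\big)\le\alpha(g+|z_k|/4).$$
Summing gives $|z_k-\alpha S_k|\le g+z^*/4$. Consequently,
$$z^*\le\tfrac43(\alpha S^*+g),\qquad z_n\ge\alpha S_n-\tfrac13\alpha S^*-\tfrac43g .$$
Since $g<\sqrt\alpha$, we have $z_n\ge398\sqrt\alpha$ on the event
$$F=\{\sqrt\alpha\,S_n\ge800,\ \sqrt\alpha\,S^*\le1200\}.$$

Let $\mathbb Q$ be the law under which the $n$ signs are independent and fair. By Donsker's theorem, $\mathbb Q(F)$ has a positive limit as $\alpha\to0$. Fix $\alpha_0$ and $c_1>0$ so that $\mathbb Q(F)\ge c_1$ for all $\alpha\le\alpha_0$.

Under the true law, $\sigma_k=\pm1$ with conditional probability $e^{\pm z_k/2}/(2\cosh(z_k/2))$. Doob's inequality gives $\mathbb E_{\mathbb Q}[(S^*)^2]\le4n$, so
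$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathbb E_{\mathbb Q}\sum_{k<n}\log\cosh\frac{z_k}2\le\frac n8\,\mathbb E_{\mathbb Q}[(z^*)^2]\le\frac{20}9 .$$
By data processing, $\mathbb Q(F)\log(1/\mathbb P(F))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2\le3$. Hence $\mathbb P(F)\ge e^{-3/c_1}$.

*Step 3: the lead persists.* Let $u_k(i)=e^{-\theta_k(i)}$ and $D_k=u_k(1)-u_k(2)$. Condition on a history in $F$. Then $130\sqrt\alpha\le z_n/e\le D_n\le e$.

Let $\nu$ be the first $k\ge n$ with $|D_k-D_n|\ge130\sqrt\alpha$. For $n\le k<\nu$ we have $0<D_k\le4$. Also $u_k(1)u_k(2)=e^{-2s_k}\le1$, so $u_k(2)\le1$ and $u_k(1)+u_k(2)\le6$.

In one round of the original process, $u(i)$ is multiplied by $e^{-\alpha X}$, where $X=R(\mathbb 1\{a=i\}-\pi(i))$. Here $|X|\le1$, $\mathbb EX=\pi(i)(\delta-\Delta_i)$ and $\mathbb EX^2\le\pi(i)$. Passing to the embedded chain divides the moments of the increment by $\pi(1)+\pi(2)$. For $|x|\le1$ we have $0\le e^x-1-x\le x^2$ and $|e^x-1|\le2|x|$. Therefore, for some $\zeta_k(i)\in[0,\alpha]$,
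$$\mathbb E_k[u_{k+1}(i)-u_k(i)]=w_k\big(\Delta_i-\delta_k+\zeta_k(i)\big),\qquad\mathbb E_k[(u_{k+1}(i)-u_k(i))^2]\le4\alpha w_ku_k(i).$$

Before $\nu$, the increment of $D_k$ thus has conditional mean at most $(g+\alpha)w_k\le2\sqrt\alpha\,w_k$ in absolute value. Its conditional second moment is at most $48\alpha w_k$. By (4), the total drift up to $\min\{\nu,T\}$ is at most $68\sqrt\alpha$ in absolute value, and the martingale part has variance at most $1632\alpha$.

Chebyshev's inequality bounds the conditional probability of $\nu\le T$ by $1632/62^2<1/2$. If $\nu>T$, then $D_k>0$, and so $\pi_k(1)<\pi_k(2)$, for all $n\le k\le T$.

The theorem follows with $c_0=\min\{1-e/8,\ e^{-2-8/\alpha_0},\ e^{-3/c_1}/2\}$. ∎

### B.2 Proofs for Section 4

**Proof of Lemma 4.1.** Fix an arm $a$ and abbreviate $\pi_t=\pi_t(a)$ and $v_t=v_t(a)$. Let $\mathbb E_t$ denote expectation given the history before round $t$. Define
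$$X_t=R_t(\mathbb 1\{a_t=a\}-\pi_t),\qquad N_t=\alpha_t(\mathbb E_tX_t-X_t).$$
Then $\mathbb E_tX_t=\pi_t(\delta_t-\Delta_a)$, $|N_t|\le2\alpha_t$ and $\mathbb E_tN_t^2\le\alpha_t^2\pi_t(1-\pi_t)$. By (1),
$$\log v_{t+1}-\log v_t=\alpha_t\pi_t(\Delta_a-\delta_t+\kappa_t)+N_t.\tag{5}$$

*Step 1: concentration on all intervals.* We use the exponential supermartingale behind Freedman's inequality. Fix $s$ and let $\mu=4L_s$. For $u\ge s$ we have $|\mu N_u|\le2\rho_u\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, for either sign the process
$$\exp\Big(\pm\mu\sum_{u=s}^{t-1}N_u-\mu^2\sum_{u=s}^{t-1}\alpha_u^2\pi_u(1-\pi_u)\Big),\qquad s\le t\le T,$$
is a supermartingale started at 1. By Ville's inequality, it ever exceeds $e^{L_s}$ with probability at most $e^{-L_s}$.

We have $2K\sum_{s\ge0}e^{-L_s}\le p$ and $\mu\alpha_u\le\rho_u$. A union bound therefore gives an event $\mathcal E$ of probability at least $1-p$ on which, for all arms and all $s<t\le T$,
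$$\Big|\sum_{u=s}^{t-1}N_u\Big|\le\frac14+\sum_{u=s}^{t-1}h_u,\qquad h_u=\rho_u\alpha_u\pi_u(1-\pi_u).\tag{6}$$

*Step 2: absorbing the noise.* Define a two-sided version of Lindley's recursion by
$$b_0=0,\qquad b_{u+1}=\operatorname{sign}(b_u+N_u)\max\{|b_u+N_u|-h_u,\,0\}.$$
Since $|b_u+N_u-b_{u+1}|\le h_u$, we can write
$$N_u=b_{u+1}-b_u+\alpha_u\pi_u\xi_u,\qquad|\xi_u|\le\rho_u(1-\pi_u).$$
Suppose $b_t>0$, and let $s<t$ be the last index with $b_s\le0$. Then $b_{u+1}=b_u+N_u-h_u$ for $s\le u<t$, so (6) gives $b_t\le1/4$. The case $b_t<0$ is symmetric. Hence $|b_t|\le1/4$.

*Step 3: linearization.* Set $y_t=v_te^{-b_t}$. By (5), $y_{t+1}=y_te^{x_t}$, where
$$x_t=\alpha_t\pi_t(\Delta_a-\delta_t+\kappa_t+\xi_t),\qquad|x_t|\le3\alpha_t\le1/4 .$$
Since $\alpha_t\pi_tv_t=w_t$, equation (3) holds with $c_t=e^{-b_t}(e^{x_t}-1)/x_t$, where the quotient is read as 1 if $x_t=0$. Finally, $c_t\in[e^{-1/2},e^{1/2}]\subset[1/2,2]$. ∎

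**Proof of Lemma 4.2.** Let $S_t=\sum_{u<t}\delta_uw_u$. Summing (3) and bounding each term according to its sign gives
$$y_t(a)\le2\Delta_a\tau_t+2E_t-S_t/2.\tag{7}$$
For $a=a^*$ the left side is positive and the gap is zero. Thus $S_t\le4E_t$. Summing (3) again, and using $\Delta_a\le2$,
$$y_t(a)\ge1+\tfrac12\Delta_a(\tau_t-1)-2S_t-2E_t\ge\tfrac12\Delta_a\tau_t-10E_t.\tag{8}$$

If $E_t\le\Delta_a\tau_t/40$, then (7) and (8) give $\Delta_a/4\le y_t(a)/\tau_t\le2.05\Delta_a$. Part (b) follows from Lemma 4.1, the bound $e^{1/4}<1.3$, and (2).

For part (a), some arm has $\theta_t(a)\le0$, because the parameters sum to zero. For that arm, (7) and $E_t\le\tau_t$ give
$$e^{\Gamma_t}\le v_t(a)\le6e^{1/4}\tau_t\le8\tau_t .$$
The upper bound on $\tau_t$ is void if $\kappa_t=0$. Otherwise, $Z_u\ge K$ gives, for $u<t$,
$$w_u\le\gamma_ue^{\Gamma_u}/\kappa_u\le(e^{\Gamma_{u+1}}-e^{\Gamma_u})/\kappa_t .$$
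Summing and using $\kappa_t\le1$ yields $\tau_t\le e^{\Gamma_t}/\kappa_t$. Lastly, (2) and (7) give $q_t\le v_t(a^*)/\tau_t\le2e^{1/4}\le3$. ∎

### B.3 Proofs for Section 5

**Proof of Theorem 5.1.** The argument is deterministic on $\mathcal E$. Fix $s<t$ satisfying (i) and (ii), and put
$$\omega=2\max\{\kappa_s,\Delta^*/160\},\qquad B=\{a:\Delta_a\ge80\omega\},\qquad D=162\kappa_s .$$
Then $\kappa_u+\rho_u\le\omega$ for $s\le u<t$. Either $\omega=2\kappa_s$, or $80\omega=\Delta^*$ and $B$ contains every arm except $a^*$. In both cases, arms outside $B$ have gap at most $160\kappa_s$.

*Step 1: the past is forgotten.* Let $s_1$ be the first index with $\Gamma_{s_1}-\Gamma_s\ge\log(8/\kappa_t^2)$. By (i) and $\gamma_u\le1/128$,
$$G:=\Gamma_t-\Gamma_{s_1}>\log(8/\kappa_t).\tag{9}$$
For $u\in[s_1,t]$, Lemma 4.2(a) gives $\tau_s/\tau_u\le8e^{\Gamma_s-\Gamma_u}/\kappa_s\le\kappa_s\le\omega$. Therefore
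$$E_u\le E_s+\omega\tau_u\le\tau_s+\omega\tau_u\le2\omega\tau_u.\tag{10}$$
So Lemma 4.2(b) applies to every arm in $B$ throughout $[s_1,t]$. On this interval,
$$|B|q_u/3\le\delta_u\le160\kappa_s+6|B|q_u.\tag{11}$$

*Step 2: some iterate is good.* Suppose $Kq_u>3\kappa_u$ for all $u\in[s_1,t)$. By (2), $\tau_{u+1}/\tau_u\ge1+3\gamma_u\ge e^{2\gamma_u}$, so $\tau_t/\tau_{s_1}\ge e^{2G}$. But Lemma 4.2(a) gives $\tau_t/\tau_{s_1}\le8e^G/\kappa_t$. Together these contradict (9).

Hence some $u\in[s_1,t)$ has $|B|q_u\le3\kappa_s$. We can therefore define $u_0$ as the last index in $[s_1,t]$ with
$$|B|q_{u_0}\le3D .$$

*Step 3: the last iterate is almost as good.* We claim that $q_t\le18q_{u_0}$. This is trivial if $u_0=t$, so assume $u_0<t$.

For $u_0<u<t$, (11) gives $\delta_u>D$. For $a\notin B$, the last factor in (3) is then non-positive:

- If $\omega=2\kappa_s$, it is at most $81\omega-\delta_u=D-\delta_u<0$.
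- Otherwise $a=a^*$ and $|\xi_u(a)|\le\Delta^*(1-\pi_u(a^*))/160\le\delta_u/160$. The factor is at most $\kappa_s-\frac{159}{160}\delta_u<0$.

Thus $y_t(a)\le y_{u_0+1}(a)\le e^{1/4}y_{u_0}(a)$ for $a\notin B$. Since the clock increases,
$$v_t(a)/\tau_t\le e^{3/4}\,v_{u_0}(a)/\tau_{u_0}\qquad(a\notin B).$$
For the other arms, Lemma 4.2(b) at times $t$ and $u_0$ gives
$$v_t(a)/\tau_t\le3\Delta_a\le18\,v_{u_0}(a)/\tau_{u_0}\qquad(a\in B).$$
The claim now follows from the third identity in (2).

Combining the claim with (11),
$$\delta_t\le160\kappa_s+6\cdot18\cdot3D=52648\,\kappa_s\le C_0\kappa_s .\qquad∎$$

**Proof of Corollary 5.2.** Here $\kappa_u=\epsilon/C_0$, and for $u\le T$,
$$\rho_u\le d/C_0\le\max\{\epsilon/C_0,\Delta^*/160\}.$$
So the schedule is admissible and (ii) holds with $s=0$. Condition (i) reads $t\alpha/\eta\ge3\log(8C_0/\epsilon)$, which is $t\ge T_0$. Theorem 5.1 gives $\delta_t\le\epsilon$. Since $L_T$ is logarithmic in $T$ and $d\ge\epsilon$, the inequality $T\ge T_0$ has a solution of the stated order. ∎

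**Proof of Corollary 5.3.** The sequence $L_t^2/(t+2)$ is decreasing because $L_t>4$. Since $\rho_t=\kappa_t$, the schedule is admissible up to $\infty$ and (ii) always holds.

We show that $\delta_t\le2C_0\kappa_t$ on $\mathcal E$. This is trivial if $\kappa_t=1/2$. Otherwise $t\ge2$ and $\kappa_t\ge8/(t+2)$. Take $s=\lfloor t/2\rfloor$, so that $\kappa_s\le2\kappa_t$. The sequence $\gamma_u=\kappa_u^2/(4KL_u)$ is non-increasing, and hence
$$\Gamma_t-\Gamma_s\ge\frac{t+2}4\,\gamma_t=\frac{25}{16}L_t\ge3\log(t+2)\ge3\log\frac8{\kappa_t}.$$
Theorem 5.1 gives $\delta_t\le C_0\kappa_s\le2C_0\kappa_t$. The regret bound follows from $\sum_{t<T}(t+2)^{-1/2}\le2\sqrt T$. ∎

**Proof of Corollary 5.4.** The schedule is admissible up to $\infty$, and we work on $\mathcal E$.

*Warm-up.* Let $n=\min\{T,t_1\}$. Since $\kappa_{n-1}>d$, we have $\sqrt n\le5L_T\sqrt K/d$. The preceding proof applies up to round $t_1$ and gives $\mathcal R(n)\le100C_0KL_T^2/d$. Round $t_1$ costs at most 2, so we may assume $T>t_1+1$.

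*After the warm-up.* Apply (10) with $u=t=t_1$ and $s=\lfloor t_1/2\rfloor$. Since $\kappa_s\le2d$, we have $\omega\le\Delta_{\min}/80$, and so $E_{t_1}\le\Delta_{\min}\tau_{t_1}/40$.

For $u\ge t_1$ we have $\kappa_u+\rho_u\le2d\le\Delta_{\min}/40$. The inequality $E_u\le\Delta_{\min}\tau_u/40$ therefore persists. Lemma 4.2(b) applies to every suboptimal arm and gives $\delta_u\le6Kq_u$.

By Lemma 4.2(a), $\alpha_uq_u\le1$, so $\alpha_uq_u\le2\log(\tau_{u+1}/\tau_u)$. Moreover, $\Gamma_u$ is constant for $u>t_1$, so $w_u\le e^{\Gamma_{t_1+1}}\le8\tau_{t_1+1}$. Hence
$$\sum_{t_1<u<T}\delta_u\le\frac{48KL_T}d\log\frac{\tau_T}{\tau_{t_1+1}}\le\frac{48KL_T}d\log(1+8T).$$
Adding the contributions gives $\mathcal R(T)=O(KL_T^2/\Delta_0)$. ∎
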